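\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hP}{{\widehat P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}

\title{A symmetrization of directed graphs that preserves escape times and capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every strongly connected directed graph on $n$ vertices can be replaced by a single undirected graph in which the stationary mean escape time from every set of $k$ vertices is correct within a factor $O(\log 2k)$. The edge weights are explicit discounted hitting probabilities. The same graph reproduces, within a factor $O(\log n)$, escape times with arbitrary holding times and killing, all capacities, and all singular values of the generator. In this sense every finite irreducible Markov chain is an electrical network up to distortion $O(\log^2 n)$. We prove that this order is optimal, both for capacities and for escape times with holding times. The additive and hitting probability symmetrizations can have distortion of order $n$. Our graph can be approximated in polynomial time, and for Eulerian graphs with polynomial weights a variant can be built in nearly linear time. The stationary start cannot be dropped: for a uniform start, there are directed graphs on which every symmetrization has distortion $\Omega(n^{1/6})$.
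\end{abstract}

\maketitle

\section{Introduction}

Most methods for finding communities in networks were designed for undirected graphs, where the random walk is reversible and can be studied through eigenvalues and electrical networks. Directed data are therefore often symmetrized before they are clustered \cite{MV,SP}. Boyd, Fraiman, Marzuola, Mucha and Osting \cite{BFMMO} proposed to avoid this step by searching directly for sets that the directed walk is slow to leave. One of their motivations is that symmetrizing may destroy information. They also ask, in \cite[Section 4.1]{BFMMO}, whether their method could usefully be run on the symmetric matrix of hitting probabilities from \cite{metric}. Both points lead to the same question: how much of the escape time structure of a directed graph can \emph{any} undirected graph retain?

The familiar symmetrizations can retain very little. The additive symmetrization \cite{Fill,Chung} preserves the stationary flow across every cut, but it turns a directed cycle into an undirected one. The time needed to leave an arc of length $k$ then changes from order $k$ to order $k^2$. Hitting probabilities turn the same cycle into a complete graph, where that time is of order $1$. Fitch \cite{Fitch} preserves a pairwise resistance defined by a Lyapunov equation, but has to allow negative edge weights.

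In probability, the question is how far electrical network theory extends to non-reversible chains. Exact variational formulas are known for commute times \cite{DS}, capacities \cite{GL} and exit times \cite{HKM}, and there is an exact network model containing amplifiers \cite{BF}. These descriptions keep the antisymmetric part of the generator. The standard comparison with an ordinary network uses the additive symmetrization and loses the sector constant \cite[Lemma 2.6]{GL}, which can be polynomial in the number of vertices. Likewise, Chatterjee \cite{Chatterjee} compares the second smallest singular value of the generator with the spectral gap of the additive symmetrization, with an unavoidable loss of a square root. See \cite{Xu,EL,vBK} for recent work on these singular values. Hermon \cite{Hermon} relates stationary hitting times of large sets to reversible kernels built from the walk at a geometric time. Those kernels depend on the time scale, and the comparison concerns an extremum over sets.

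In computer science, directed Laplacians are approximated by sparser \emph{directed} Laplacians \cite{CKP17,APPSV}. The closest precedent for our construction comes from this literature. Cohen et al.\ \cite{CKK18} use a weighted sum of symmetrized Schur complements as the norm in which they control the error of a linear solver. Our graph is an average of the same kind; see \eqref{e:schur}.

Here we prove that one undirected graph reproduces the stationary escape times of all vertex sets, at all time scales, up to a logarithmic factor. No assumption is made on edge weights, mixing times or the sector constant. To our knowledge, no comparison with subpolynomial loss was previously known, either for these escape times or for all capacities. The upper bound adapts Rademacher--Menshov chaining, with the dyadic grid replaced by the records of a random ranking, as in randomized search trees \cite{SA}. The matching lower bound uses the logarithm familiar from triangular truncation of matrices \cite{KP}.

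\subsection{A New Symmetrization of Graphs}

Let $V$ be the vertex set of a strongly connected weighted graph, with $n=|V|\ge2$. Let $P$ be the transition matrix of its random walk $(X_t)$, and let $\mu$ be the stationary distribution. Thus $P$ is an arbitrary finite irreducible chain, and undirected graphs correspond to reversible chains. We write
\[
\ip fg=\sum_x\mu_xf(x)g(x),\qquad T_S=\min\{t\ge0:X_t\notin S\},\qquad \rho_U=\min\{t\ge1:X_t\in U\}.
\]
The \emph{stationary} and \emph{uniform mean escape times} of a nonempty set $S\subsetneq V$ are
\[
\tau_P(S)=\sum_x\mu_x\Ex_xT_S,\qquad \tau^{\rm unif}_P(S)=\frac1n\sum_x\Ex_xT_S .
\]
The objective in \cite{BFMMO} is $\tau_P^{\rm unif}$. The two are comparable when $\mu$ is comparable to the uniform distribution.

More generally, take a nonempty $S\subset V$ and functions $g,q\ge0$ on $S$, extended by zero. We always assume that $S\ne V$ or $q\neq0$. Let $u$ solve
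\begin{equation}\label{e:poisson}
(I-P+q)u=g\ \text{ on }S,\qquad u=0\ \text{ on }S^c,
\end{equation}
and put $\tau_P(S;g,q)=\ip gu$. Then $\tau_P(S;1,0)=\tau_P(S)$. Up to normalization, $\tau_P(S;g,0)$ is the stationary mean escape time of a walker who is held for time $g(x)$ at each visit to $x$. The potential $q$ kills the walker. With $S=V$, $g=1$ and $q=(1-\phi)/(\varepsilon d)$, where $d$ is the out-degree, \eqref{e:poisson} is the relaxed equation of \cite{BFMMO}.

For $x\neq y$, let $R_y=|\{X_0,\dots,X_{\rho_y-1}\}|$ be the number of distinct vertices seen before reaching $y$. Define
\begin{equation}\label{e:def}
c(x,y)=\mu_x\,\Ex_x\!\left[\frac{\one\{\rho_y<\rho_x\}}{R_y(R_y+1)}\right],
\qquad
\hP_{xy}=\frac{c(x,y)+c(y,x)}{2\mu_x},
\end{equation}
and choose the diagonal of $\hP$ so that its rows sum to one. We call $\hP$ the \emph{range symmetrization} of $P$. Without the denominator $R_y(R_y+1)$, the weight $c(x,y)$ would be the symmetric hitting probability underlying \cite{metric}. With $h_k=1+\frac12+\dots+\frac1k$, our main result (Theorem~\ref{t:main}) is
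\begin{equation}\label{e:main}
\frac{1}{5h_{|S|}}\,\tau_P(S;g,q)\ \le\ \tau_\hP(S;g,q)\ \le\ 22\,h_{|S|}\,\tau_P(S;g,q).
\end{equation}

To discuss optimality, fix a family of positive quantities attached to a chain. The \emph{distortion} of a chain $Q$ on this family is the supremum of the ratio (value for $Q$)/(value for $P$), divided by its infimum. Thus \eqref{e:main} gives distortion at most $110h_n^2$.

\subsection{Outline of the Paper}

Section~\ref{s:analysis} proves \eqref{e:main} and draws the consequences for subgraph detection, partitioning, capacities and singular values. It then gives two ways to compute a symmetrization. Section~\ref{s:models} proves the lower bounds on two families of model graphs. The directed cycle forces distortion of order $\log^2n$, and a triangle with traps forces polynomial distortion for $\tau^{\rm unif}$. Section~\ref{s:disc} describes what remains open.

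\section{Analysis of the range symmetrization}\label{s:analysis}

Throughout this section, $(X_t)_{t\in\mathbb Z}$ is the two-sided stationary walk under $\Ex$. For a stochastic matrix $Q$ preserving $\mu$, we write
\[
\cE_Q(f)=\ip f{(I-Q)f}=\tfrac12\sum_{x,y}\mu_xQ_{xy}(f(x)-f(y))^2 .
\]
Standard facts about Markov chains and networks can be found in \cite{AF}.

\subsection{Analysis of the Dirichlet form}

In a sequence $(x_t)$ of vertices, call a pair of times $s<t$ a \emph{link} if $x_s\ne x_t$ and neither vertex occurs strictly between $s$ and $t$. Its weight is
\[
w_{st}=\frac1{r(r+1)},\qquad\text{where } r+1=|\{x_s,\dots,x_t\}|.
\]
Other pairs have weight zero. These definitions are invariant under time reversal.

The walk observed only on a nonempty set $U$ is a Markov chain with invariant measure $\mu|_U$. Its Dirichlet form is
\begin{equation}\label{e:trace}
\begin{aligned}
\cE^U(f)&=\tfrac12\Ex\big[\one_U(X_0)\,(f(X_0)-f(X_{\rho_U}))^2\big]\\
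&=\Ex\big[\one_U(X_0)\,f(X_0)\,(f(X_0)-f(X_{\rho_U}))\big].
\end{aligned}
\end{equation}
This is the quadratic form of the Schur complement of $\operatorname{diag}(\mu)(I-P)$ onto $U$. We set $\cE^\emptyset=0$.

\begin{lemma}\label{l:form}
The matrix $\hP$ is stochastic, irreducible and reversible with respect to $\mu$. If $U_p$ contains each vertex independently with probability $p$, then
\begin{align}
\cE_\hP(f)&=\tfrac12\,\Ex\sum_{t>0}w_{0t}\,(f(X_t)-f(X_0))^2\label{e:links}\\
&=\int_0^1\Ex\,\cE^{U_p}(f)\,\frac{dp}p
=\sum_{j=1}^n\frac1j\binom nj^{-1}\sum_{|U|=j}\cE^U(f).\label{e:schur}
\end{align}
\end{lemma}

\begin{proof}
By definition, $c(x,y)=\Ex\sum_{t>0}w_{0t}\one\{X_0=x,X_t=y\}$. Links with a common left endpoint have different values of $r$, so their weights sum to at most $1$. The same holds for a common right endpoint. By stationarity, $\sum_yc(x,y)\le\mu_x$ and $\sum_yc(y,x)\le\mu_x$, so $\hP$ is stochastic. Reversibility and \eqref{e:links} are immediate. Irreducibility follows from $c(x,y)\ge\mu_xP_{xy}/2$.

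Now fix the trajectory and a time $t>0$ with $X_t\ne X_0$. The event $\{X_0\in U_p,\ \rho_{U_p}=t\}$ is impossible unless $(0,t)$ is a link, in which case it has probability $p^2(1-p)^{r-1}$. Since $\int_0^1p(1-p)^{r-1}dp=1/(r(r+1))$, we obtain the integral formula. The last equality follows from $\int_0^1p^{j-1}(1-p)^{n-j}dp=j^{-1}\binom nj^{-1}$.
\end{proof}

The next lemma is deterministic, and it explains the choice of weights.

\begin{lemma}[Chaining along records]\label{l:record}
If $x_a,\dots,x_b$ takes at most $k+1$ distinct values, then for every $f$,
\[
(f(x_b)-f(x_a))^2\le4h_kW,\qquad W=\sum_{a\le s<t\le b}w_{st}\,(f(x_t)-f(x_s))^2 .
\]
\end{lemma}

\begin{proof}
Rank the distinct values uniformly at random, and let $x_*$ be the lowest. Call $t>a$ a record time if $x_t$ is strictly lower than all of $x_a,\dots,x_{t-1}$. For such $t$, let $s$ be the last time before $t$ at which the lowest of $x_a,\dots,x_{t-1}$ occurs. Let $\mathcal R$ be the random set of these pairs $(s,t)$.

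Every pair in $\mathcal R$ is a link, and the increments of $f$ along these links sum to $f(x_*)-f(x_a)$. The $j$th distinct value to appear is a record with probability $1/j$, so $\Ex|\mathcal R|\le\sum_{j=2}^{k+1}1/j\le h_k$. If $(s,t)\in\mathcal R$, then $x_t$ is the lowest and $x_s$ the second lowest of the $r+1$ values in $\{x_s,\dots,x_t\}$. Hence $\prob((s,t)\in\mathcal R)\le w_{st}$. By Cauchy--Schwarz,
\[
(\Ex f(x_*)-f(x_a))^2\le\Ex|\mathcal R|\cdot\Ex\sum_{(s,t)\in\mathcal R}(f(x_t)-f(x_s))^2\le h_kW .
\]
Reversing time gives the same bound with $x_b$ in place of $x_a$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Comparison of escape times}

Fix $S,g,q$, let $u$ solve \eqref{e:poisson}, and abbreviate $k=|S|$ and $\tau=\tau_P(S;g,q)$. Put $\kappa=q/(1+q)$ on $S$ and $\kappa=1$ on $S^c$. Then \eqref{e:poisson} reads
\begin{equation}\label{e:fixed}
u=(1-\kappa)(g+Pu)\quad\text{on }V.
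\end{equation}
Given the trajectory, \emph{mark} each time $t$ independently with probability $\kappa(X_t)$. By irreducibility, the marked times are almost surely unbounded in both directions. Let $\zeta$ be the first marked time $t\ge0$, and let $\eta$ be the first marked time $t\ge1$. Both have exponential tails. Iterating \eqref{e:fixed} gives
\[
u(x)=\Ex_x\sum_{0\le t<\zeta}g(X_t)\ \ge0 .
\]

Write $\Ex^\circ Y=\Ex[Y\one\{0\text{ is marked}\}]$. Let $Y_0$ be a nonnegative or integrable function of the marked trajectory, and let $Y_t$ be its shift by $t$. Splitting according to the last marked time $\le0$ and using stationarity gives Kac's formula
\begin{equation}\label{e:kac}
\Ex Y_0=\Ex^\circ\sum_{0\le t<\eta}Y_t .
\end{equation}
Let $Z=\sum_{0<t<\eta}g(X_t)$. Applying \eqref{e:kac} to $Y_0=g(X_0)\sum_{0\le s<\zeta}g(X_s)$, which vanishes when $0$ is marked, we get
\begin{equation}\label{e:Z}
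\Ex^\circ Z^2\le2\,\Ex^\circ\sum_{0<t<\eta}g(X_t)\sum_{t\le s<\eta}g(X_s)=2\ip gu=2\tau .
\end{equation}

We first show that $u$ has small energy no matter how sparsely the walk is observed.

\begin{lemma}\label{l:upper}
For every $U\subset V$ and every integer $m\ge1$,
\[
\cE^U(u)\le4\tau,\qquad \cE_{P^m}(u)\le4m\tau,\qquad \cE_\hP(u)\le4h_k\tau .
\]
\end{lemma}

\begin{proof}
Let $u^*=\max_{0<t<\eta}u(X_t)$, with $u^*=0$ if $\eta=1$. Let $\mathcal G_t$ be generated by the positions and marks up to time $t$. On the event $\{0<t<\eta\}$,
\[
\Ex[Z\mid\mathcal G_t]\ge g(X_t)+Pu(X_t)\ge u(X_t).
\]
Doob's $L^2$ maximal inequality gives $\Ex^\circ(u^*)^2\le4\Ex^\circ Z^2$. By Cauchy--Schwarz and \eqref{e:Z}, it follows that $\Ex^\circ[u^*Z]\le4\tau$.

For a finite stopping time $\rho$ of the walk, the strong Markov property and $u\geq0$ give
\[
u(x)-\Ex_xu(X_\rho)\le\Ex_x\sum_{0\le t<\zeta\wedge\rho}g(X_t).
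\]
By \eqref{e:trace}, we conclude that $\cE^U(u)\le\Ex Y_0$, where
\[
Y_0=\one_U(X_0)\,u(X_0)\sum_{0\le t<\zeta\wedge\rho_U}g(X_t).
\]
This variable vanishes when $0$ is marked. The sums in the shifts $Y_s$, for $0<s<\eta$ with $X_s\in U$, run over disjoint subintervals of $(0,\eta)$. So \eqref{e:kac} gives $\Ex Y_0\le\Ex^\circ[u^*Z]\le4\tau$.

For $P^m$, take $\rho=m$ and omit the indicator. Each time in $(0,\eta)$ is now counted at most $m$ times, which gives the second bound.

Finally, $\cE^U(u)=0$ when $U\cap S=\emptyset$. Hence \eqref{e:schur} yields
\[
\cE_\hP(u)\le4\tau\int_0^1\frac{1-(1-p)^k}{p}\,dp=4h_k\tau.\qedhere
\]
\end{proof}

In the other direction, no test function can do much better than $u$.

\begin{lemma}\label{l:lower}
Let $f$ vanish on $S^c$, and put $\Delta=\max_{0\le t<\eta}|f(X_t)-f(X_0)|$. Then
\begin{align}
\ip fg&\le\sqrt{2\tau\,\Ex^\circ\Delta^2}+(1+\sqrt2)\sqrt{\tau\ip f{qf}},\label{e:test}\\
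\Ex^\circ\Delta^2&\le8h_k\,\cE_\hP(f).\label{e:osc}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{e:kac},
\[
\ip fg=\ip f{\kappa g}+\Ex^\circ\sum_{0<t<\eta}f(X_t)g(X_t)
\le\ip f{\kappa g}+\Ex^\circ\big[(|f(X_0)|+\Delta)Z\big].
\]
On $S$ we have $\kappa^2\le\kappa=q(1-\kappa)$ and $(1-\kappa)g\le u$. Therefore
\[
\ip f{\kappa g}^2\le\ip f{qf}\,\ip g{(1-\kappa)g}\le\ip f{qf}\,\tau .
\]
Also $\Ex^\circ f(X_0)^2=\ip f{\kappa f}\le\ip f{qf}$. Now \eqref{e:test} follows from Cauchy--Schwarz and \eqref{e:Z}.

The vertices $X_1,\dots,X_{\eta-1}$ lie in $S$, so $X_0,\dots,X_{\eta-1}$ takes at most $k+1$ values. Lemma~\ref{l:record}, applied to each initial segment, gives
\[
\Delta^2\le4h_k\sum_{0\le s<\eta}\ \sum_{t>s}w_{st}\,(f(X_t)-f(X_s))^2 .
\]
Taking $\Ex^\circ$ and using \eqref{e:kac} and \eqref{e:links} proves \eqref{e:osc}.
\end{proof}

\begin{theorem}\label{t:main}
Let $P$ be any finite irreducible chain, and let $\hP$ be the reversible chain \eqref{e:def}. For every set $S$ of $k\ge1$ vertices and all $g,q\ge0$ on $S$, with $S\ne V$ or $q\ne0$,
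\[
\frac1{5h_k}\,\tau_P(S;g,q)\le\tau_\hP(S;g,q)\le22\,h_k\,\tau_P(S;g,q).
\]
\end{theorem}

\begin{proof}
We may assume $g\ne0$. The operator $(I-\hP+q)_{SS}$ is self-adjoint and positive definite, so
\begin{equation}\label{e:var}
\tau_\hP(S;g,q)=\max_{f\ne0,\ f|_{S^c}=0}\ \frac{\ip fg^2}{\cE_\hP(f)+\ip f{qf}} .
\end{equation}
Lemma~\ref{l:lower}, applied to $\pm f$, and Cauchy--Schwarz bound each quotient by
\[
\big(16h_k+(1+\sqrt2)^2\big)\tau\le22h_k\tau .
\]
For the lower bound take $f=u$. By \eqref{e:poisson}, $\ip u{qu}=\tau-\cE_P(u)\le\tau$. By Lemma~\ref{l:upper}, the quotient is at least $\tau/(4h_k+1)\ge\tau/(5h_k)$.
\end{proof}

\begin{corollary}[Subgraph detection and partitioning]\label{c:opt}
Consider maximizing $\tau(S)$ over any family of sets, or maximizing $\sum_\ell\tau(S_\ell)$ or minimizing $\sum_\ell\tau(S_\ell)^{-1}$ over any family of partitions. Suppose all sets involved are nonempty and have at most $k<n$ vertices. A solution within a factor $\alpha$ of optimal for $\tau_\hP$ is within a factor $110h_k^2\alpha$ of optimal for $\tau_P$. It is within a factor $110h_k^2\alpha\max\mu/\min\mu$ of optimal for $\tau_P^{\rm unif}$.
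\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:main} to each term. For the last claim, note that $\tau_P(S)/\tau_P^{\rm unif}(S)$ lies between $n\min\mu$ and $n\max\mu$.
\end{proof}

For disjoint nonempty sets $A,B$, the \emph{capacity} is
\[
\capa_P(A,B)=\sum_{x\in A}\mu_x\prob_x(\rho_B<\rho_A).
\]
For two vertices it is the reciprocal of their commute time. For a reversible chain it is the effective conductance, that is, the least energy of a function equal to $1$ on $A$ and $0$ on $B$.

\begin{corollary}[Capacities]\label{c:cap}
With $k=n-|B|$,
\[
\frac1{16h_k}\capa_P(A,B)\le\capa_\hP(A,B)\le4h_k\capa_P(A,B).
\]
\end{corollary}

\begin{proof}
Take $S=B^c$, $q=0$ and $g(x)=\one_A(x)\prob_x(\rho_B<\rho_A)$. Then $u(x)$ is the probability of visiting $A$ before $B$ from $x$, counting time $0$, and $\tau=\capa_P(A,B)$. The upper bound is Lemma~\ref{l:upper}. Any $f$ equal to $1$ on $A$ and $0$ on $B$ has $\ip fg=\tau$, so Lemma~\ref{l:lower} gives $\tau\le16h_k\cE_\hP(f)$.
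\end{proof}

\begin{corollary}[Singular values]\label{c:spec}
Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $I-P$ on $\ell^2(\mu)$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $I-\hP$. For every $j$,
\[
\frac{\sigma_j}{32h_n}\le\lambda_j\le32h_n\,\sigma_j .
\]
\end{corollary}

\begin{proof}
We have $\sigma_1=\lambda_1=0$, so let $j\ge2$. For $\alpha>0$ put
\[
G=\alpha(\alpha+I-P)^{-1}=\sum_{t\ge0}\alpha(1+\alpha)^{-t-1}P^t .
\]
This is an average of the contractions $P^t$ in which $t$ has mean $1/\alpha$.

Given $f$, split $g=(\alpha+I-P)f$ into its positive and negative parts. Then $f=u_+-u_-$ with $u_\pm=Gg_\pm/\alpha$. Lemma~\ref{l:upper}, with $S=V$ and $q=\alpha$, gives
\[
\cE_\hP(f)\le2\cE_\hP(u_+)+2\cE_\hP(u_-)\le8h_n\|g\|^2/\alpha .
\]
For $\alpha=\sigma_j$, we have $\|g\|\le2\sigma_j\|f\|$ on a subspace of dimension $j$. The min--max principle gives $\lambda_j\le32h_n\sigma_j$.

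Conversely, Lemma~\ref{l:record} and \eqref{e:links} give
\[
\|f-P^tf\|^2\le\Ex(f(X_t)-f(X_0))^2\le8h_nt\,\cE_\hP(f).
\]
By convexity, $\|f-Gf\|^2\le8h_n\cE_\hP(f)/\alpha$. Take $\alpha=32h_n\lambda_j$ and $f$ in the span of the first $j$ eigenvectors of $I-\hP$. Then $\|f-Gf\|\le\frac12\|f\|\le\|Gf\|$, so
\[
\|(I-P)Gf\|=\alpha\|f-Gf\|\le\alpha\|Gf\|.
\]
Since $G$ is invertible, $\sigma_j\le\alpha$.
\end{proof}

\subsection{Computational scheme}

By \eqref{e:var}, it is enough to find an undirected graph whose Laplacian form is within a constant factor of $\cE_\hP$. Scaling that graph by a constant and adding loops gives a chain reversible with respect to $\mu$, which satisfies the results above with other absolute constants.

\subsubsection{General graphs}
Formula \eqref{e:schur} suggests Gaussian elimination in a random order.

\begin{algorithm}[ht]
\caption{Range symmetrizer}\label{alg}
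\begin{algorithmic}
\State Input $P$, $\mu$ and a number of samples $N$.
\For{$i=1,\dots,N$}
\State Choose a uniformly random ordering $v_1,\dots,v_n$ of $V$.
\State Eliminate $v_n,v_{n-1},\dots,v_2$ in turn from $\operatorname{diag}(\mu)(I-P)$.
\State Let $L_j$ be the Schur complement on $\{v_1,\dots,v_j\}$, padded with zeros.
\State Set $H_i=\sum_{j=1}^n(L_j+L_j^T)/(2j)$.
\EndFor
\State Output the undirected Laplacian $H=\frac1N\sum_iH_i$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
For a suitable $N=O(\log^3n)$, Algorithm~\ref{alg} uses $O(n^3\log^3n)$ arithmetic operations. With probability at least $1-1/n$, its output satisfies $\frac12\cE_\hP(f)\le f^THf\le\frac32\cE_\hP(f)$ for all $f$.
\end{proposition}

\begin{proof}
Each sample takes $O(n^3)$ operations, and $\Ex f^TH_if=\cE_\hP(f)$ by \eqref{e:schur}. Apply Lemma~\ref{l:record} between consecutive visits to $U$, and use \eqref{e:kac} with these visits as the marks. This gives $\cE^U\le4h_n\cE_\hP$ for every $U$, and hence $f^TH_if\le4h_n^2\cE_\hP(f)$.

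By the matrix Chernoff bound \cite{Tropp}, an average of $O(b\log n)$ independent positive semidefinite matrices of order at most $n$, each with mean $I$ and norm at most $b$, has spectrum in $[\frac12,\frac32]$ with probability at least $1-1/n$. Apply this with $b=4h_n^2$, on functions modulo constants with the inner product given by $\cE_\hP$.
\end{proof}

\subsubsection{Eulerian graphs}
For a faster method we replace Schur complements by powers of $P$. We use the following consequence of the random walk sparsifier of Ahmadinejad et al.\ \cite[Theorem 1.5 and Section 4.6]{APPSV}. Consider a strongly connected Eulerian graph with $m$ edges and positive integer weights of size $n^{O(1)}$, and let $\ell\le n^{O(1)}$. In time $m\log^{O(1)}n$ one can compute, with high probability, an Eulerian graph with $n\log^{O(1)}n$ edges whose Laplacian quadratic form is within a factor $2$ of $\cE_{P^\ell}$.

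\begin{proposition}
For such a graph, one can compute in time $m\log^{O(1)}n$ a chain $Q$, reversible with respect to $\mu$ and with $n\log^{O(1)}n$ edges, such that with high probability all $\tau_Q(S;g,q)$ and $\capa_Q(A,B)$ are within a factor $O(\log n)$ of their values for $P$.
\end{proposition}

\begin{proof}
The assumption on the weights gives an integer $J=O(\log n)$ such that $\operatorname{Var}_\mu f\le2^J\cE_P(f)$ for all $f$. Put
\[
\mathcal F(f)=\sum_{j=0}^J2^{-j}\cE_{P^{2^j}}(f).
\]
Sparsifying each term and forgetting directions approximates $\mathcal F$ within a factor $2$. Since $\mathcal F(\one_{\{x\}})\le2\mu_x$, scaling by a constant and adding loops produces a chain $Q$. Lemma~\ref{l:upper} gives $\mathcal F(u)\le4(J+1)\tau$. The proofs of Theorem~\ref{t:main} and Corollary~\ref{c:cap} therefore apply once we replace \eqref{e:osc} by
\begin{equation}\label{e:dyadic}
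\Ex^\circ\Delta^2\le24(J+4)\,\mathcal F(f).
\end{equation}

Choose uniformly random residues $\theta_j$ modulo $2^j$ with $\theta_{j+1}\equiv\theta_j\pmod{2^j}$. Every interval $[0,t]$ is a concatenation of intervals $[s,s+2^j]$ with $s\equiv\theta_j\pmod{2^j}$, at most two for each $j$. Let $a_j=\max(1,2^{(j-J)/2})$, so that $\sum_{j\ge0}1/a_j\le J+4$. By Cauchy--Schwarz,
\[
\Delta^2\le2(J+4)\sum_{j\ge0}a_j\sum_{\substack{0\le s<\eta\\ s\equiv\theta_j\ (2^j)}}(f(X_{s+2^j})-f(X_s))^2 .
\]
Averaging over the residues and using \eqref{e:kac} gives
\[
\Ex^\circ\Delta^2\le4(J+4)\sum_{j\ge0}a_j2^{-j}\cE_{P^{2^j}}(f).
\]
Since $\cE_{P^\ell}(f)\le2\operatorname{Var}_\mu f\le2^{J+1}\cE_P(f)$, the terms with $j>J$ sum to at most $5\cE_P(f)\le5\mathcal F(f)$. This proves \eqref{e:dyadic}.
\end{proof}

\section{Lower bounds on model graphs}\label{s:models}

\subsection{The directed cycle}

Let $P$ be the walk $x\mapsto x+1$ on $\mathbb Z_n$, where $4$ divides $n$. On a proper arc $A$,
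\begin{equation}\label{e:arc}
n\,\tau_P(A;g,0)=g^T(I-P)_{AA}^{-1}\,g=\tfrac12\Big(\sum_xg(x)\Big)^2+\tfrac12\sum_xg(x)^2 .
\end{equation}
In particular, $n\tau_P(A)=k(k+1)/2$ for an arc of length $k$. The corresponding value is $k(k+1)(k+2)/6$ for the additive symmetrization. For the hitting probability symmetrization, which is the complete graph, it is at most $2k$ when $k\le n/2$. So both have distortion at least of order $n$. We now bound the distortion of every possible symmetrization.

\begin{theorem}\label{t:sharp}
Let $Q$ be any irreducible chain on $\mathbb Z_n$ that is reversible with respect to the uniform distribution. Its distortion $\delta$ satisfies
\begin{enumerate}
\item[(a)] $\delta\ge\pi^{-2}\ln^2(n/2)$ on the capacities;
\item[(b)] $\delta\ge\pi^{-2}\ln^2(n/2)$ on the escape times $\tau(S;g,0)$, where $g\ge0$ and $g\neq0$;
\item[(c)] $\delta\ge(h_n-1)/2$ on the escape times $\tau(S)$.
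\end{enumerate}
Hence the distortion $O(\log^2n)$ in Theorem~\ref{t:main} and Corollary~\ref{c:cap} has optimal order.
\end{theorem}

\begin{proof}
In each part, $\Lambda$ is a suitable positive multiple of $I-Q$, and $\Lambda^+$ is its pseudoinverse. Let $R(x,y)$ be the effective resistance in the network with Laplacian $\Lambda$. For (a) and (b), we first show that the multiple can be chosen so that
\begin{equation}\label{e:RC}
R(x,y)\le1\ \text{ for all }x\ne y,\qquad \one_A^T\Lambda\one_A\le2\delta\ \text{ for all proper arcs }A .
\end{equation}
In (a), this holds because $\capa_P(\{x\},\{y\})=\capa_P(A,A^c)=1/n$. In (b), scale so that
\begin{equation}\label{e:scale}
\delta^{-1}g^T(I-P)_{AA}^{-1}\,g\le g^T\Lambda_{AA}^{-1}\,g\le g^T(I-P)_{AA}^{-1}\,g .
\end{equation}
Taking $A=\mathbb Z_n\setminus\{y\}$ and $g=\one_{\{x\}}$ gives $R(x,y)\le1$. For any proper arc, the vector $g=\Lambda_{AA}\one$ is nonnegative and has sum $b=\one_A^T\Lambda\one_A>0$. Then \eqref{e:arc} and \eqref{e:scale} give $b^2/(2\delta)\le b$. This proves \eqref{e:RC}.

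Let $B$ be the circulant matrix whose columns are $\one_A-\frac12\one$, for the $n$ arcs of length $n/2$. By \eqref{e:RC},
\[
\tr\Lambda^+=\frac1n\sum_{x<y}R(x,y)\le\frac n2,\qquad \tr(B^T\Lambda B)\le2\delta n .
\]
The columns of $B$ are orthogonal to $\one$, so $B=(\Lambda^+)^{1/2}\cdot\Lambda^{1/2}B$. The sum of the singular values of $B$ is at most the product of the Frobenius norms of these factors, hence at most $n\sqrt\delta$. By the discrete Fourier transform, the nonzero singular values are $1/\sin(\pi j/n)$ for odd $j$ with $0<j<n$. Therefore
\[
n\sqrt\delta\ \ge\ 2\sum_{j\text{ odd},\ 0<j<n/2}\frac n{\pi j}\ \ge\ \frac n\pi\ln\frac n2 ,
\]
which proves (a) and (b).

For (c), we have \eqref{e:scale} for $g=\one$ only. When $A=\mathbb Z_n\setminus\{y\}$, its middle term equals $n^2\Lambda^+_{yy}$, so again $\tr\Lambda^+\le n/2$. For an arc of length $k$, the left inequality shows that $\Lambda_{AA}$ has an eigenvalue at most $2\delta/(k+1)$. For $2\le j\le n$, take $j$ disjoint arcs of length $\lfloor n/j\rfloor$. They support $j$ functions with Rayleigh quotients at most $2\delta j/n$. Each edge meets at most two of the supports, so Rayleigh quotients on the span are at most $4\delta j/n$. This bounds the $j$th smallest eigenvalue of $\Lambda$, and so
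\[
\frac n2\ge\tr\Lambda^+\ge\sum_{j=2}^n\frac n{4\delta j}=\frac{n(h_n-1)}{4\delta}.\qedhere
\]
\end{proof}

\begin{remark}
The hypothesis $g\ge0$ in Theorem~\ref{t:main} is essential. If \eqref{e:scale} held for signed $g$, then $A=\mathbb Z_n\setminus\{y\}$ would give $f^T\Lambda^+f\le\frac12f^Tf$ for all $f\perp\one$. An arc of length $n/2$ would then have $\one_A^T\Lambda\one_A\ge n/2$, forcing $\delta\ge n/4$. So the theorem cannot be strengthened to a comparison in the positive semidefinite order.
\end{remark}

\subsection{A triangle with traps}

Corollary~\ref{c:opt} applies to $\tau^{\rm unif}$ at the cost of a factor $\max\mu/\min\mu$. For general graphs, a polynomial loss is unavoidable even if the undirected graph may have any stationary distribution.

\begin{theorem}\label{t:unif}
There is a constant $c>0$ such that, for infinitely many $n$, some irreducible chain $P$ on $n$ vertices has the following property. Every irreducible reversible chain $Q$ on the same vertices has distortion at least $cn^{1/6}$ on the escape times $\tau^{\rm unif}(S)$.
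\end{theorem}

\begin{proof}
\emph{The graph.} For each $i\in\mathbb Z_3$, take a core vertex $c_i$, a trap $z_i$, and $N$ groups of $N$ feeder vertices of type $i$. Thus $n=3N^2+6$. Put $M=N^2$. A feeder of type $i$ moves to $c_i$. From $c_i$, the walk moves to $c_{i+1}$ or $z_i$ with equal probability. From a trap, it moves to a uniformly random feeder with probability $1/M$ and otherwise stays.

Write $F=n\tau^{\rm unif}$ and $C=\{c_0,c_1,c_2\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A \emph{test set} is a set $S=A\cup C'\cup\{z_j\}$, where $A$ is a group, $C'\subset C$ and $|C'|\le2$. Call $S$ \emph{open} if it contains a directed path from $A$ to $z_j$, and \emph{closed} otherwise. Directly from the construction,
\begin{gather*}
F_P(\{z_j\})=M,\qquad F_P(C\cup\{z_j\})\lesssim M,\qquad F_P(A\cup C)\lesssim N,\\
F_P(S)\ge NM/4\ \text{ if $S$ is open},\qquad F_P(S)\lesssim M\ \text{ if $S$ is closed}.
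\end{gather*}
Suppose that $aF_P\le F_Q\le a\delta F_P$ for some $a>0$, and that $\delta^3\le\varepsilon N$ for a sufficiently small absolute constant $\varepsilon$. We derive a contradiction. From now on, probabilities refer to $Q$. Let $J(x,y)=Q_{xy}/(1-Q_{xx})$, for $x\ne y$, be its jump chain.

\emph{Reduction to hitting probabilities.} For each $i$, choose a group $A_i$ of type $i$ with two properties. First, $J(c_i,A_i)\le2/N$. Second, for each $j$, the walk from $z_j$ exits $C\cup\{z_j\}$ into $A_i$ with probability at most $\frac12$. Fewer than $N/2$ groups fail the first property and at most three fail the second. Since $N\ge1/\varepsilon$, such a group exists.

By the strong Markov property, $t=\Ex_{z_j}T_{A_i\cup C\cup\{z_j\}}$ satisfies
\[
t\le F_Q(C\cup\{z_j\})+\tfrac12\big(F_Q(A_i\cup C)+t\big).
\]
Hence, for a test set $S=A_i\cup C'\cup\{z_j\}$, the time $t_S=\Ex_{z_j}T_S$ satisfies $aM\le t_S\le t\lesssim a\delta M$. Let $p(S)$ be the probability that the walk from a uniform vertex of $A_i$ reaches $z_j$ before leaving $S$. Splitting at the first visit to $z_j$ gives
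\[
Np(S)\,t_S\le F_Q(S)\le F_Q(A_i\cup C)+(Np(S)+3)\,t_S .
\]
It follows that
\begin{equation}\label{e:openclosed}
p(S)\gtrsim1/\delta\ \text{ if $S$ is open},\qquad p(S)\lesssim\delta/N\ \text{ if $S$ is closed}.
\end{equation}

\emph{The core must circulate.} Let $\nu_i$ be the law of the first vertex outside $A_i$, for a uniform start in $A_i$. We apply \eqref{e:openclosed} to several test sets.

\begin{enumerate}
\item The set $A_i\cup\{z_j\}$ is closed, so $\nu_i(z_j)\lesssim\delta/N$.

\item The set $A_i\cup\{c_i,z_i\}$ is open and has $p\le\nu_i(z_i)+\nu_i(c_i)J(c_i,z_i)+2/N$. Hence $\nu_i(c_i)J(c_i,z_i)\gtrsim1/\delta$, and the same bound holds for each factor.

\item The sets $A_i\cup\{c_{i+1},z_{i+1}\}$ and $A_i\cup\{c_i,z_{i+1}\}$ are closed. They have $p\ge\nu_i(c_{i+1})J(c_{i+1},z_{i+1})$ and $p\ge\nu_i(c_i)J(c_i,z_{i+1})$, respectively. By (2), both $\nu_i(c_{i+1})$ and $J(c_i,z_{i+1})$ are $\lesssim\delta^2/N$.

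\item The set $A_i\cup\{c_i,c_{i+1},z_{i+1}\}$ is open and has
\[
p\le\nu_i(z_{i+1})+\nu_i(c_{i+1})+J(c_i,z_{i+1})+2/N+J(c_i,c_{i+1}).
\]
The first four terms are $\lesssim\delta^2/N\le\varepsilon/\delta$. Hence $J(c_i,c_{i+1})\gtrsim1/\delta$.

\item The set $A_{i+1}\cup\{c_i,c_{i+1},z_i\}$ is closed, so $\nu_{i+1}(c_{i+1})J(c_{i+1},c_i)J(c_i,z_i)\lesssim\delta/N$.
\end{enumerate}
Multiply (5) over $i\in\mathbb Z_3$ and use (2). By reversibility, the products of $J$ around the triangle in the two directions are equal. With (4), this gives
\[
\delta^{-3}\lesssim\prod_iJ(c_i,c_{i+1})=\prod_iJ(c_{i+1},c_i)\lesssim\delta^6/N^3 .
\]
Thus $N\lesssim\delta^3\le\varepsilon N$, a contradiction. Therefore $\delta\gtrsim N^{1/3}\gtrsim n^{1/6}$.
\end{proof}

\section{Discussion}\label{s:disc}

The cost of discarding edge directions depends on where the walker starts. For a stationary start, one undirected graph keeps every escape time up to a logarithm. The hitting probability proposal of \cite{BFMMO} does not achieve this as it stands, but it does after the discount in \eqref{e:def}. For a uniform start on a graph with an uneven stationary distribution, Theorem~\ref{t:unif} confirms the concern raised in \cite{BFMMO}: every symmetrization can lose a polynomial factor. Two directions remain open.

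\subsection{Unit holding times}
The order $\log^2n$ is sharp for capacities and for escape times with holding times. For the smaller family $\tau(S)$, we have shown only that the best worst-case distortion lies between the orders $\log n$ and $\log^2n$. By Theorem~\ref{t:sharp}(b), an improvement would have to give up accuracy for other holding times. We also do not know the correct exponent in Theorem~\ref{t:unif}.

\subsection{Infinite graphs and the continuum}
The constants in Theorem~\ref{t:main} depend only on $|S|$, which suggests an extension to infinite chains with an invariant measure. For a diffusion with incompressible drift, the analog of $\mathcal F$ is the Dirichlet form of a symmetric jump process. It would be interesting to know whether this process reproduces exit times up to a logarithm of the P\'eclet number.

\end{document}
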